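# Large-Margin Halfspaces under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well large-margin halfspaces generalize when the $n$ training points are only $t$-wise independent. For margin $\gamma$, any $2\le t\le c\gamma^{-2}$ and all large $n$, the best error a learner can guarantee is $\Theta(1/(\gamma^4n))$, and soft-margin SVM attains it. A large training margin alone guarantees far less. For constant $t$ its worst-case error is $n^{-\tilde\Theta(\sqrt\gamma)}$, and hard-margin SVM can be this bad on pairwise independent data. When $t$ exceeds $\gamma^{-2}$ by a logarithmic factor, the tight i.i.d. bound of Larsen and Schalburg holds again.

## 1 Introduction

A halfspace with unit normal $w\in\mathbb R^d$ classifies a point $x$ by the sign of $\langle w,x\rangle$. Its *margin* on a labeled point $(x,y)$ is $y\langle w,x\rangle$. We take $x$ in the unit ball and $y\in\{-1,1\}$. For a distribution $\mathcal D$ over labeled points, $\mathcal L_{\mathcal D}(w)$ is the probability of margin at most $0$. For a training set $S$ of size $n$, the *margin loss* $\mathcal L_S^\gamma(w)$ is the fraction of points with margin at most $\gamma$. We call $\mathcal D$ *$\gamma$-separable* if some unit vector has margin at least $\gamma$ almost surely.

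Support Vector Machines (Cortes and Vapnik, 1995) come in two forms. Hard-margin SVM returns the unit vector maximizing the smallest training margin. Soft-margin SVM minimizes
$$\|w\|^2+\lambda\sum_{i=1}^n\max\{0,1-y_i\langle w,x_i\rangle\}.\tag{1}$$

For i.i.d. data, the value of a large margin is now known up to constants. After work by Bartlett and Shawe-Taylor (1999), Bartlett and Mendelson (2002), McAllester (2003) and Grønlund et al. (2020), Larsen and Schalburg (2025) obtained the following tight bound. With probability $1-\delta$, every unit $w$ and $n^{-1/2}\le\gamma\le1$ satisfy, with $\tau=\mathcal L_S^\gamma(w)$,
$$\mathcal L_{\mathcal D}(w)\le\mathcal L_S^\gamma(w)+C\left(\sqrt{\tau\left(\frac{\ln(e/\tau)}{\gamma^2n}+\frac{\ln(e/\delta)}n\right)}+\frac{\ln(e\gamma^2n)}{\gamma^2n}+\frac{\ln(e/\delta)}n\right).\tag{2}$$
Here and below, $C$ denotes a large absolute constant whose value may change between occurrences. On $\gamma$-separable data, hard-margin SVM has the optimal error $O((\gamma^{-2}+\ln(1/\delta))/n)$ (Hanneke and Kontorovich, 2026). By (2), every other halfspace with a comparable training margin is within a logarithmic factor of this.

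**Limited Independence.** We call $S$ a *$t$-wise independent sample from $\mathcal D$* if any $t$ or fewer of its points are i.i.d. from $\mathcal D$. Such samples arise, for example, when a hash function selects the training points from a large data set. We ask: *how much independence does a large margin need?*

Generalization has been studied under mixing (Mohri and Rostamizadeh, 2008) and under Dobrushin's condition (Dagan et al., 2019). Limited independence implies neither, since $t$ points may determine all the others. Closest to our setting, Steinwart et al. (2009) showed that regularized SVMs are consistent under little more than a law of large numbers. We know of no earlier minimax rates or lower bounds for our question.

One can get a first answer by combining the discretization behind (2) with $t$-th moment tail bounds. For $t\le\gamma^{-2}$ this gives a rate of $n^{-\Theta(\gamma^2t)}$, as explained in Section 2.1. We will see that this exponent is far from the truth.

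**Our Contribution.** We first determine the optimal error of any learner.

**Theorem 1.**

*(a) Let $S$ be a pairwise independent sample from a $\gamma$-separable $\mathcal D$. With probability at least $1-\delta$, the minimizer of (1) with $\lambda=2\delta\gamma^2$ has error at most $1/(\delta\gamma^4n)$.*

*(b) Let $2\le t\le1/(C\gamma^2)$ and $n\ge\gamma^{-Ct}$. There is a dimension $d$ such that for every learner, there are a $\gamma$-separable $\mathcal D$ and a $t$-wise independent sample from it on which the learner has error at least $1/(C\gamma^4n)$ with probability at least $1/8$.*

The learner in (b) may be randomized and may output any classifier. At constant confidence, limited independence therefore costs exactly a factor $\Theta(\gamma^{-2})$. The cost is the same for $t=2$ as for $t$ of order $\gamma^{-2}$.

Bounds covering all large-margin halfspaces behave differently. For them, the margin enters the exponent of $n$.

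**Theorem 2.** *Let $S$ be a $t$-wise independent sample from any $\mathcal D$, with $t$ even and $n\ge t^4$. With probability at least $1-n^{-t/20}$, every unit $w$ and $0<\gamma\le t^{-1/2}$ satisfy*
$$\mathcal L_{\mathcal D}(w)\le\mathcal L_S^\gamma(w)+Cn^{-\gamma\sqrt t/C},$$
*and, if $\mathcal L_S^\gamma(w)=0$,*
$$\mathcal L_{\mathcal D}(w)\le Cn^{-(\gamma\sqrt t)^{1/2}/C}.$$

**Theorem 3.** *Let $t\ge2$.*

*(a) Let $\kappa=1/(\gamma\sqrt t)\ge C$ and $n\le t2^{\kappa/C}$. There are a distribution $\mathcal D$ and a $t$-wise independent sample such that, with probability at least $1/2$, some unit $w$ has $\mathcal L_{\mathcal D}(w)\ge\mathcal L_S^\gamma(w)+1/(2\sqrt\kappa)$.*

*(b) Let $\kappa=1/\sqrt{\gamma t}\ge C$ and $n\ge2^\kappa$. There are a $\gamma$-separable $\mathcal D$ and a $t$-wise independent sample such that, with probability at least $1/4$, some unit $w$ has $\mathcal L_S^\gamma(w)=0$ and $\mathcal L_{\mathcal D}(w)\ge n^{-C\ln(\kappa)/\kappa}$. For $t=2$, this $w$ is the output of hard-margin SVM.*

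For constant $t$, the worst error of a halfspace with training margin $\gamma$ is thus $n^{-\tilde\Theta(\sqrt\gamma)}$, where the tilde hides a factor $\ln(1/\gamma)$. On pairwise independent data, hard-margin SVM needs $\varepsilon^{-\tilde\Theta(1/\sqrt\gamma)}$ points to reach a sufficiently small error $\varepsilon$. Soft-margin SVM needs only $O(1/(\gamma^4\varepsilon))$.

For general margin loss, take $\kappa$ as in (a). The sample size needed to bring the gap below $1/(2\sqrt\kappa)$ lies between $t2^{\kappa/C}$ and $t^4+\kappa^{C\kappa}$. At the lower end, (2) would give a gap exponentially small in $\kappa$. Hence (2) requires $t=\Omega(\gamma^{-2})$. Our last result shows that little more is needed.

**Theorem 4.** *Let $0<\gamma\le1$, and let $S$ be a $t$-wise independent sample from any $\mathcal D$, with $t$ even and $200\gamma^{-2}\le t\le n$. With probability at least $1-e^{-t}$, every unit $w$ satisfies*
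$$\mathcal L_{\mathcal D}(w)\le\mathcal L_S^\gamma(w)+C\left(\sqrt{\left(\mathcal L_S^\gamma(w)+e^{-\gamma^2t}\right)\frac tn}+\frac tn\right).$$

Given $1/(\gamma^2n)\le\tau\le1$, choose $t$ of order $\gamma^{-2}\ln(e/\tau)+\ln(e/\delta)$. Theorem 4 then gives (2) for all $w$ of margin loss at most $\tau$, from $t$-wise independence alone.

Some gaps remain. The hard-margin exponents in Theorems 2 and 3 differ by a logarithm and in their dependence on $t$. We do not determine the exponent for general margin loss as $n\to\infty$, or the minimax error outside the range of Theorem 1(b).

Section 2 outlines the arguments. Sections 3 to 6 prove Theorems 1 to 4 in order.

## 2 Proof Overview

### 2.1 Previous Proof

Larsen and Schalburg (2025) use a random projection and randomized rounding to map $w$ to a grid of $\exp(O(k))$ points, where $k\approx\gamma^{-2}\ln(e/\tau)$. A union bound controls the grid. The expected effect of rounding is governed by Lipschitz functions of the margin, which they control through Rademacher complexity.

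**Barriers.** The Rademacher step uses symmetrization, which requires full independence. Without that step, accuracy $\varepsilon$ needs a grid of size $\varepsilon^{-\Theta(\gamma^{-2})}$. A $t$-wise independent sample only guarantees failure probability about $(t/(\varepsilon^2n))^{t/2}$ per grid point. Balancing the two gives $\varepsilon=n^{-\Theta(\gamma^2t)}$ for large $n$.

### 2.2 Our Key Ideas

**A Hidden Twin.** The soft-margin SVM solution is controlled by the average of one fixed vector-valued function, so a variance calculation suffices. This is the stability argument used by Steinwart et al. (2009). Theorem 1(a) only adds a bound on that variance for separable data.

The matching lower bound is the main step. Negative points form a cloud whose center has norm about $\gamma$. From $m$ such points, the center is known up to an error of norm $m^{-1/2}$. We align this error with a positive point missing from the sample. For $m\approx\gamma^{-4}$, that point looks exactly like a fresh negative point. Under $t$-wise independence, it suffices to offer $m^{O(t)}$ possible directions for the error, and that many positive points fit on the correct side of the margin.

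**Fourier Tests.** For Theorem 2, we show that the sample estimates the characteristic function of every margin distribution up to frequency about $\sqrt t\ln n$. The factor $\sqrt t$ lets us magnify the margin to $\gamma\sqrt t$. The factor $\ln n$ then lets us apply a polynomial of logarithmic degree. Polynomial approximation has earlier been used to obtain learning algorithms under margin assumptions (Klivans and Servedio, 2008; Shalev-Shwartz et al., 2011).

**Planted Parities.** For Theorem 3, we impose parity constraints that no $t$ points reveal, as in lower bounds for random XOR formulas (Grigoriev, 2001; Schoenebeck, 2008). The constraints keep certain inner products away from zero, which creates a false margin. Dagan and Feldman (2020) used the related idea of moment matching against non-interactive learning of large-margin classifiers.

**Stopped Chaining.** For Theorem 4, we chain the Gaussian perturbations of Langford and Shawe-Taylor (2002), in the spirit of Audibert and Bousquet (2007). We stop when the perturbed classifier disagrees substantially with $w$. The disagreement then provides enough slack to pay for the last link.

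## 3 Main Proof

### 3.1 Setup

Write $z=yx$, so that the margin is $\langle w,z\rangle$. Let $Pf$ and $P_Sf$ be the averages of $f(z)$ over $\mathcal D$ and $S$. We use three standard tools, proved in Appendix A.

**Lemma 5.** *If $S$ is $t$-wise independent, $t\le n$ is even and $f$ takes values in $[-1,1]$, then*
$$\left(\mathbb E|(P-P_S)f|^t\right)^{1/t}\le C\sqrt{(Pf^2+t/n)\,t/n}.$$

**Lemma 6.** *Let $g$ be a standard Gaussian vector, $Z\ge0$ a function and $q\ge2$. Write $\|Z\|_q=(\mathbb EZ(g)^q)^{1/q}$. Then $\mathbb EZ(g+v)\le e^{\|v\|^2/q}\|Z\|_q$ for every $v$.*

**Lemma 7.** *Let $Q$ be a distribution with full support on a finite set $\Omega$, and let $\Pi$ be a finite nonnegative measure on $\Omega^m$, with $m\ge3$. Suppose that for every $I\subseteq[m]$ with $|I|\le t$, including $I=\emptyset$, the marginal of $\Pi$ on $I$ has density within $m^{-2t}$ of $1$ relative to $Q^I$. Then some $t$-wise independent sample from $Q$ has law at least $\Pi/2$ pointwise.*

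Lemma 6 is the Hölder change of measure used by Alquier and Guedj (2018). Lemma 7 is a variant of a result of Alon et al. (2003).

### 3.2 Soft-Margin SVM

*Proof of Theorem 1(a).* Let $v$ be a unit separator with margin $\gamma$, and let $w^*$ minimize the expectation of (1). Comparison with $v/\gamma$ gives $\|w^*\|\le1/\gamma$. By subgradient optimality,
$$2w^*=\lambda n\,P[\alpha(z)z]$$
for some $\alpha(z)\in[0,1]$ that equals $1$ when $\langle w^*,z\rangle<1$ and $0$ when $\langle w^*,z\rangle>1$. Taking the inner product with $v$ yields
$$P\alpha\le\frac2{\lambda\gamma^2n}=\frac1{\delta\gamma^4n}.$$

The vector $G=2w^*-\lambda\sum_i\alpha(z_i)z_i$ is a subgradient of (1) at $w^*$. It has mean zero, so pairwise independence gives $\mathbb E\|G\|^2\le\lambda^2nP\alpha\le4\delta$. Thus $\|G\|<2$ with probability at least $1-\delta$. Since (1) is $2$-strongly convex, its minimizer then satisfies $\|\hat w-w^*\|\le\|G\|/2<1$. So $\hat w$ errs only where $\langle w^*,z\rangle<1$, a set of probability at most $P\alpha$. ∎

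### 3.3 The Hidden Twin

We turn to Theorem 1(b). Set $\beta=30\gamma$, let $m$ be the power of two in $(\beta^{-4}/2,\beta^{-4}]$, and put $d=\lceil At\beta^{-2}\ln m\rceil$ for a large constant $A$. By choosing $C$ large, we may assume $t\beta^2\le1/(4A)$. This implies
$$t\le\sqrt m,\qquad d\le m^2,\qquad 2t\beta^4d\le t\ln m.\tag{3}$$
We write $o(1)$ for quantities tending to zero as $m\to\infty$, uniformly in the other parameters. Increasing $C$ makes them as small as needed.

Draw independently $\mu\sim N(0,\beta^2I_d)$ and $\zeta',\zeta_0,\dots,\zeta_m\sim N(0,I_d)$. Taking signs coordinatewise, define
$$b_i=\operatorname{sign}(\mu+\zeta_i),\qquad a=\operatorname{sign}\Big(\beta^2\sum_{i=1}^m\zeta_i+\sqrt{1+\beta^2-m\beta^4}\,\zeta'\Big).$$
Write $b=(b_1,\dots,b_m)$. Given $\mu$, the vector $a$ is uniform on $\{-1,1\}^d$. Also given $\mu$, the $b_i$ are i.i.d., and we call their law $Q_\mu$.

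Before signs are taken, a coordinate of $a$ has variance $1+\beta^2$ and covariance $\beta^2$ with the same coordinate of each of $b_1,\dots,b_m$. The same holds for $b_0$. Therefore
$$(a,b)\ \text{and}\ (b_0,b)\ \text{have the same distribution.}\tag{4}$$

Yet $\mu$ separates $a$ from $b_0$. Call a positive point $x$ *valid* if $\langle\mu,x\rangle\le0.1\beta^2d$, and a negative point *valid* if $\langle\mu,x\rangle\ge0.3\beta^2d$. If $\|\mu\|>2\beta\sqrt d$, we declare all points invalid.

The variable $\langle\mu,a\rangle/\beta$ is $N(0,d)$. The variable $\langle\mu,b_i\rangle/\beta$ is a sum of $d$ independent terms, each with the absolute value of a standard Gaussian and with mean $\sqrt{2/\pi}\,\beta/\sqrt{1+\beta^2}\ge\beta/2$. Sub-Gaussian and $\chi^2$ tail bounds give, for large enough $A$,
$$\mathbb P[(a,+1)\text{ is invalid}],\ \ \mathbb P[(b_i,-1)\text{ is invalid}]\ \le\ e^{-\Omega(\beta^2d)}\le m^{-15t}.\tag{5}$$

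Now let $a_1,\dots,a_N$ be independent uniform points of the cube, independent of $\mu$. In the *ideal experiment*, we choose $k^*\in[N]$ uniformly and draw $b$ from its conditional law given $\mu$ and $a=a_{k^*}$. The next lemma, proved in Section 3.5, says that a $t$-wise independent sample can imitate this.

**Lemma 8.** *Let $N\ge m^{12t}$. To each value of $(\mu,a_1,\dots,a_N)$ one can assign a $t$-wise independent sample $b$ of size $m$ from $Q_\mu$, such that every $[0,1]$-valued function $F$ of $(\mu,a_1,\dots,a_N,b)$ satisfies*
$$\mathbb EF\ge\tfrac12\,\mathbb E_{\rm ideal}F-o(1).$$

### 3.4 The Hard Instance

*Proof of Theorem 1(b).* Let $K=2m^{13t}$ and $\varepsilon=m/(4n)$. The assumption on $n$ ensures $(K+1)\varepsilon\le1$.

**The distribution.** Draw $\mu$ and independent uniform points $a_1,\dots,a_K$ of the cube. Give mass $\varepsilon/2$ to each $(a_k,+1)$ and mass $\varepsilon$ to $Q_\mu$ with label $-1$. The remaining mass goes to the *filler* $(0,+1)$. Replace invalid points by the filler, and embed all points by $x\mapsto(x/\sqrt d,1)/\sqrt2$. This defines $\mathcal D$ in dimension $d+1$.

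If $\|\mu\|\le2\beta\sqrt d$, the vector $(-\mu/(\beta\sqrt d),0.2\beta)$ has norm at most $2.01$. After normalization, its margin is at least $0.1\beta/(2.01\sqrt2)\ge\gamma$. Otherwise only the filler remains. So $\mathcal D$ is always $\gamma$-separable.

**The sample.** With $\mu,a_1,\dots,a_K$ fixed, proceed as follows.

1. Give each of the $n$ examples an independent type. Each of the types $1,\dots,K$ and "negative" has probability $\varepsilon$. All other examples are fillers.
2. Draw independent uniform polynomials $q_1,\dots,q_K$ of degree less than $t$ over $\mathbb F_m$. Let $H=\{k:q_k=0\}$.
3. If $|H|\ge m^{12t}$, draw $b$ by Lemma 8 applied to $\mu$ and $(a_k)_{k\in H}$. Otherwise draw $b\sim Q_\mu^m$.
4. Identify $[m]$ with $\mathbb F_m$, and view field elements as bit strings. The $r$-th example of type $k$ is $(a_k,+1)$ if the first bit of $q_k(r)$ is $1$, and the filler otherwise. The $r$-th negative example is $(b_r,-1)$.
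5. Replace invalid points by the filler and embed.

If some non-filler type occurs more than $m$ times, we instead generate all examples independently given their types. This has probability at most $(K+1)(e/4)^m=o(1)$, by (3).

Condition on the types. The bits in step 4 are uniform and $t$-wise independent. Given all the polynomials, $b$ is a $t$-wise independent sample from $Q_\mu$. Any $t$ examples are therefore independent, with the correct laws for their types. Hence $S$ is a $t$-wise independent sample from $\mathcal D$.

**The error.** Since $|H|$ is binomial with mean $2m^{12t}$, we have $|H|\ge m^{12t}$ with probability $1-o(1)$. Assume this, and that no non-filler type occurs more than $m$ times. Suppose first that step 3 uses the ideal experiment, with $k^*\in H$.

Condition on the types, the polynomials, $k^*$, the points $a_k$ with $k\ne k^*$, and the learner's coins. Then $(\mu,a_{k^*},b)$ has the law of $(\mu,a,b)$ from Section 3.3. Let $h$ be the learner's output on the sample that would result if invalid points were not replaced. No example uses $a_{k^*}$, so $h$ is a function of $b$ alone. Define
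$$Y=\mathbf 1\{h(a_{k^*})\ne+1\}+Q_\mu(h\ne-1).$$
By (4),
$$\mathbb EY=\mathbb P[h(b_0)\ne+1]+\mathbb P[h(b_0)\ne-1]\ge1.$$
As $Y\le2$, we have $Y\ge1/2$ with probability at least $1/3$.

Remove the conditioning. By (5), with probability $1-o(1)$ all $a_k$ and $b_r$ are valid, and the invalid negative points have $Q_\mu$-mass at most $1/4$. Then $h$ is the learner's actual output, and its error is at least $(\varepsilon/2)(Y-1/4)$. The error in the ideal experiment is thus at least $\varepsilon/8$ with probability $1/3-o(1)$.

By Lemma 8, the same event has probability at least $1/6-o(1)\ge1/8$ for the real sample. This probability averages over $\mathcal D$, so some fixed $\mathcal D$ attains it. Finally, $\varepsilon/8\ge1/(C\gamma^4n)$. ∎

### 3.5 Steering the Sample

*Proof of Lemma 8.* For $|I|\le t$, let $R_I=\mathbb P[b_I\mid\mu,a]/Q_\mu^I(b_I)$. Given $\mu$, the expectation of $R_I$ is one plus the $\chi^2$-divergence of the law of $(a,b_I)$ from the product of its marginals. Taking signs cannot increase this divergence.

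The underlying Gaussians have $d$ independent coordinates. Each has a single canonical correlation $r$, with $r^2=|I|\beta^4/(1+\beta^2)$, and contributes a factor $(1-r^2)^{-1}$. By (3),
$$\mathbb ER_I\le(1-t\beta^4)^{-d}\le e^{2t\beta^4d}\le m^t.$$
Call $(\mu,a,b)$ *good* if $R_I\le m^{3t}$ for all $|I|\le t$. There are at most $m^t$ nonempty such sets, so the triple is good with probability at least $1-m^{-t}$.

Fix $\mu$ and define the measures
$$\Pi_a(b)=\mathbb P[b,\ \text{good}\mid\mu,a],\qquad \Pi(b)=\frac1N\sum_{k=1}^N\Pi_{a_k}(b)+\mathbb P[b,\ \text{not good}\mid\mu].$$
The expectation of $\Pi$ over $a_1,\dots,a_N$ is $Q_\mu^m$. By the definition of good, every marginal of $\Pi_a$ on at most $t$ coordinates has density in $[0,m^{3t}]$.

Fix $I$ and a value of $b_I$. By Hoeffding's inequality, the corresponding marginal density of $\Pi$ differs from $1$ by more than $m^{-2t}$ with probability at most
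$$2\exp(-2Nm^{-10t})\le2\exp(-2m^4).$$
There are at most $(m2^d+1)^t\le e^{m^3}$ choices of $(I,b_I)$. So with probability $1-o(1)$, Lemma 7 supplies a $t$-wise independent sample with law at least $\frac1{2N}\sum_k\Pi_{a_k}$. This is half the ideal law restricted to good outcomes. We use this sample when Lemma 7 applies, and $Q_\mu^m$ otherwise. ∎

## 4 Fourier Bounds

This section proves Theorem 2. Here and in Section 6 we assume $\|z\|=1$, which is achieved by appending a coordinate on which every $w$ vanishes. We magnify margins with the following function, constructed in Appendix A.

**Lemma 9.** *There is an odd trigonometric polynomial $\psi:\mathbb R\to[-1,1]$, with frequencies in $\frac1{10}\mathbb Z\cap[-\sqrt t,\sqrt t]$, such that $\psi(u)\ge\min\{1,u\sqrt t\}/16$ for $0\le u\le2$.*

The sample estimates all low-degree polynomials of the magnified margin.

**Lemma 10.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-n^{-t/20}$. For every unit $w$, real $\theta$ and polynomial $p$ of degree at most $(\ln n)/40$, the function $f(z)=p(\psi(\langle w,z\rangle-\theta))$ satisfies*
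$$|(P-P_S)f|\le Cn^{-1/5}\max_{[-1,1]}|p|.$$

*Proof.* Put $\sigma^2=(\ln n)/20$ and $Z(g)=|(P-P_S)e^{i\sigma\langle g,z\rangle}|$. Apply Lemma 5 to the real and imaginary parts and average over $g$. Markov's inequality then gives
$$\|Z\|_t\le Cn^{1/20}\sqrt{t/n}$$
with the stated probability. This event does not depend on $w$.

For real $\xi$ we have $e^{i\xi\langle w,z\rangle}=e^{\sigma^2/2}\,\mathbb E_g e^{i\sigma\langle g+\xi w/\sigma,z\rangle}$. For $|\xi|\le\sqrt t(\ln n)/40$, Lemma 6 therefore gives
$$|(P-P_S)e^{i\xi\langle w,z\rangle}|\le e^{\sigma^2/2+\xi^2/(\sigma^2t)}\|Z\|_t\le C\sqrt t\,n^{-2/5}.$$

The periodic function $p(\psi(u-\theta))$ has $O(\sqrt t\ln n)$ frequencies, all in this range. By Cauchy–Schwarz and Parseval, the absolute values of its coefficients sum to at most $Ct^{1/4}\sqrt{\ln n}\max|p|$. The lemma follows from $t^{3/4}\le n^{3/16}$. ∎

*Proof of Theorem 2.* Let $\eta=\gamma\sqrt t/32$. We use a standard approximation of the sign function (see Gilyén et al., 2019). For every $k$, some polynomial $p$ of degree at most $k$ has $|p|\le1$ on $[-1,1]$ and
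$$|p(v)-\operatorname{sign}(v)|\le Ce^{-k\eta/C}\qquad\text{for }\eta\le|v|\le1.$$
Take $k=\lfloor(\ln n)/40\rfloor$ and call the approximation error $\varepsilon$. The function $f=(1-p(\psi(\langle w,z\rangle-\gamma/2)))/2$ takes values in $[0,1]$. By Lemma 9, it is at least $1-\varepsilon$ at nonpositive margins and at most $\varepsilon$ at margins above $\gamma$. Hence
$$\mathcal L_{\mathcal D}(w)\le Pf+\varepsilon\le\mathcal L_S^\gamma(w)+2\varepsilon+Cn^{-1/5},$$
which proves the first bound.

Now suppose $\mathcal L_S^\gamma(w)=0$. Let $T_r$ be the Chebyshev polynomial of degree $r=\lfloor(\ln n)/80\rfloor$. Apply Lemma 10 with $\theta=\gamma$ and $p(v)=T_r(1-v)^2$. On $[-1,1]$ we have $0\le p\le16^r\le n^{1/5}$. At training points $\psi(\langle w,z\rangle-\gamma)\in[0,1]$, so $f\le1$ there. Thus $Pf\le C$.

At a nonpositive margin, $\psi(\langle w,z\rangle-\gamma)\le-\eta$, so $f\ge T_r(1+\eta)^2\ge\frac14(1+\sqrt{2\eta})^{2r}$. Markov's inequality gives $\mathcal L_{\mathcal D}(w)\le Cn^{-\sqrt\eta/C}$. ∎

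## 5 Parity Bounds

This section proves Theorem 3. Fix $k\ge1$, a positive multiple $\ell$ of $4$, and $M=16t$. A *pattern* consists of positions $p_{\sigma j}\in[M]$ and signs $s_{\sigma j}$, for $\sigma\in[k]$ and $j\in[\ell]$. It defines $k$ vectors
$$x_\sigma=\sum_{j=1}^\ell s_{\sigma j}\,e_{j,p_{\sigma j}}\in\mathbb R^{\ell M}.$$
A *key* $\omega$ consists of $k$ vectors $\omega_\sigma\in\{-1,1\}^{\ell M}$. Each $v_\sigma=\langle\omega_\sigma,x_\sigma\rangle$ is a sum of $\ell$ signs. Let $\pi_\sigma\in\mathbb F_2$ be the parity of the number of negative ones.

If $\pi_\sigma=1$, then $v_\sigma\equiv2\pmod4$, so $|v_\sigma|\ge2$. For a uniform pattern and any fixed key, the $v_\sigma$ are independent and symmetric, and $\mathbb P[v_\sigma=0]\ge(2\ell)^{-1/2}$.

**Lemma 11.** *Let $V\subseteq\mathbb F_2^k$ be a subspace such that every nonzero word in $V^\perp$ has weight at least $\Delta\ge1$. Let $n\le t4^{\Delta\ell}2^{-k}/100$ and $a\in\mathbb F_2^k$. One can draw a uniform key together with a $t$-wise independent sample of $n$ uniform patterns so that, with probability at least $0.97$, all patterns have $\pi\in a+V$. If $a$ is chosen uniformly, each single pattern is independent of the key.*

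*Proof.* Draw the key and all positions independently and uniformly. A *cancellation* is a nonempty set $I$ of at most $t$ patterns, with nonzero words $\xi^i\in V^\perp$ for $i\in I$, such that every triple occurs an even number of times in the list
$$\big((\sigma,j,p^i_{\sigma j}):\ i\in I,\ \xi^i_\sigma=1,\ j\in[\ell]\big).$$
The probability that $r'$ uniform elements of $[M]$ can be paired into equal values is at most $(r'/M)^{r'/2}$. A fixed candidate with $|I|=r$ is thus a cancellation with probability at most
$$(r/M)^{r\Delta\ell/2}\le\big((r/t)4^{-\Delta\ell}\big)^r.$$
There are at most $(en2^k/r)^r$ such candidates. So a cancellation exists with probability at most $\sum_{r\ge1}(e/100)^r<0.03$.

If one exists, draw all signs uniformly. Otherwise draw the signs of each pattern independently, uniformly subject to $\pi\in a+V$. Relative to uniform signs, this has density
$$\sum_{\xi\in V^\perp}(-1)^{\langle\xi,\pi+a\rangle}.$$
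Multiply these densities over at most $t$ patterns and expand. Since there is no cancellation, every term except the constant $1$ contains some key entry to an odd power. It vanishes on averaging over the key, which proves $t$-wise independence. For a single pattern, averaging over $a$ instead also gives density $1$. ∎

*Proof of Theorem 3(a).* Use $k=1$, $V=\{0\}$, $a=1$ and $\ell\in[\kappa/4,\kappa/2)$. Let $\mathcal D$ be the law of $x_1/\sqrt\ell$ for a uniform pattern, with label $+1$. The unit vectors $\pm\omega_1/\sqrt{\ell M}$ have margins $\pm v_1/(4\ell\sqrt t)$. By symmetry, both have error
$$\tfrac12+\tfrac12\mathbb P[v_1=0]\ge\tfrac12+\frac1{2\sqrt\kappa}.$$
On the event of Lemma 11, all training margins have absolute value at least $1/(2\ell\sqrt t)>\gamma$. So one of the two vectors has margin loss at most $1/2$. ∎

*Proof of Theorem 3(b).* Take $\ell\in[\kappa/40,\kappa/20]$ and $k=\lceil20\log_2(n)/\ell\rceil\ge400$. At most $2^{0.47k}$ words have weight at most $k/10$. Call them *light*.

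A fixed nonzero word is orthogonal to $\lfloor k/2\rfloor$ random vectors with probability $2^{-\lfloor k/2\rfloor}$. Hence there is a $V$ of dimension at most $k/2$ with no nonzero light word in $V^\perp$. For uniform $a$, the coset $a+V$ contains a light word with probability at most $2^{-0.03k}<0.01$.

Lemma 11 applies with $\Delta=k/10$, because $4^{k\ell/10}2^{-k}\ge n^2\ge100n$. So with probability at least $0.96$, every training pattern has
$$F:=\frac1k\sum_\sigma v_\sigma^2\ge0.4.$$
A fresh pattern has $F=0$ with probability at least $(2\ell)^{-k/2}$.

**Embedding.** Set $\rho=1/(\ell^2M)\ge25\gamma$. The unit vectors
$$X=\frac{(x_\sigma\otimes x_\sigma)_\sigma}{\ell\sqrt k},\qquad W=\frac{(\omega_\sigma\otimes\omega_\sigma)_\sigma}{\ell M\sqrt k}$$
satisfy $\langle W,X\rangle=\rho F$. Map each pattern to the point $\frac12(X,-0.2\rho,0.1\rho)$ with label $+1$, and let $w_\omega=(W,1,1)/\sqrt3$.

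The margin of $w_\omega$ is $\rho(F-0.1)/(2\sqrt3)$. It exceeds $\rho/12>\gamma$ when $F\ge0.4$, and it is negative when $F=0$. The last standard basis vector has margin $\rho/20\ge\gamma$ everywhere, so the distribution is $\gamma$-separable. Since
$$\tfrac12(2\ell)^{-k/2}\ge n^{-C\ln(\kappa)/\kappa},$$
the first assertion follows, with a factor two to spare.

**Forcing the SVM.** Let $t=2$. Mark each example independently with probability $1/n$. Replace the first marked point by $(\rho/12)w_\omega$. Replace each later marked point by $(\rho/12)w_{\omega'}$ for a fresh uniform key $\omega'$.

Each single pattern is independent of $\omega$. The result is therefore a pairwise independent sample from a fixed mixture, in which the original distribution has weight $1-1/n\ge1/2$. The last basis vector still has margin at least $\rho/(12\sqrt3)\ge\gamma$.

With probability at least $0.96/e>1/4$, exactly one example is marked and all patterns have $F\ge0.4$. Then $w_\omega$ has minimum training margin $\rho/12$. Every other unit vector has a smaller margin on the marked point. So hard-margin SVM returns $w_\omega$. ∎

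## 6 Recovering the Tight Bound

*Proof of Theorem 4.* Put $s=t/n$ and $j_0=\lceil\gamma^2t\rceil$. For $j\ge j_0$, define the tests $f_{j,g}(z)=\mathbf 1\{\langle g,z\rangle\le\sqrt{2j}\}$, and set $f_{j_0-1,g}=0$.

**A good event.** Let
$$Z_j(g,g')=\frac{|(P-P_S)(f_{j,g}-f_{j-1,g'})|}{\sqrt{P(f_{j,g}-f_{j-1,g'})^2+s}}.$$
Lemma 5 gives $\mathbb E_S\|Z_j\|_t^t\le(C\sqrt s)^t$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$\|Z_j\|_t\le Ce^{1+(j-j_0+1)/t}\sqrt s\qquad\text{for all }j\ge j_0.\tag{6}$$
Assume (6) and fix any unit $w$.

**Smoothing.** Put $v_j=\sqrt{8j}\,w/\gamma$ and $\phi_j=\mathbb E_gf_{j,g+v_j}$. For $j\ge j_0$, with $\Phi$ the standard normal distribution function,
$$\phi_j(z)=\Phi\big(\sqrt{2j}\,(1-2\langle w,z\rangle/\gamma)\big).$$
Thus $\phi_j\ge1-e^{-j}$ at nonpositive margins, and $\phi_j\le e^{-j}$ at margins above $\gamma$.

Let $\chi=\mathbf 1\{\langle w,z\rangle\le0\}$ and $r_j=P|\phi_j-\chi|$. The identity $\phi_j-\chi=|\phi_j-\chi|-2\chi(1-\phi_j)$ gives $P\phi_j\ge\mathcal L_{\mathcal D}(w)+r_j-2e^{-j}$. Also $P_S\phi_j\le\mathcal L_S^\gamma(w)+e^{-j}$. Hence
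$$\mathcal L_{\mathcal D}(w)-\mathcal L_S^\gamma(w)\le(P-P_S)\phi_j-r_j+3e^{-j}.\tag{7}$$

**One link.** Let $V_j=\mathbb E_{g,g'}P(f_{j,g+v_j}-f_{j-1,g'+v_{j-1}})^2$. Comparing both indicators with $\chi$ gives $V_j\le r_j+r_{j-1}$ for $j>j_0$, while $V_{j_0}\le\mathcal L_{\mathcal D}(w)+r_{j_0}$.

Apply Cauchy–Schwarz, and then Lemma 6 to $Z_j^2$ with $q=t/2$. The shift $(v_j,v_{j-1})$ has squared norm at most $16j/\gamma^2$. Using (6) and $\gamma^2t\ge200$, we get
$$|(P-P_S)(\phi_j-\phi_{j-1})|\le e^{16j/(\gamma^2t)}\|Z_j\|_t\sqrt{V_j+s}\le Ce^{(j-j_0)/10}\sqrt{(V_j+s)s}.\tag{8}$$

**Stopping.** Let $J$ be the first $j\ge j_0$ with $r_j>6e^{-j}$ or $e^{-j}\le s$. For $j_0\le j<J$ we have $r_j\le6e^{-j}$ and $s<e^{-j}$. Summing (8), and keeping the contribution of $r_J$ separate, gives
$$(P-P_S)\phi_J\le C\sqrt{(\mathcal L_{\mathcal D}(w)+e^{-j_0}+s)s}+Ce^{(J-j_0)/10}\sqrt{r_Js}.$$
The last term is at most $r_J/2+Ce^{(J-j_0)/5}s$. If $J=j_0$, the second summand is $Cs$. If $J>j_0$, then $s<e^{1-J}$, and it is at most $C\sqrt{e^{-j_0}s}$.

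Under either stopping condition, $3e^{-J}\le r_J/2+3s$. So the terms involving $r_J$ cancel in (7), leaving
$$\mathcal L_{\mathcal D}(w)\le\mathcal L_S^\gamma(w)+C\sqrt{(\mathcal L_{\mathcal D}(w)+e^{-j_0}+s)s}.$$
This implies $\mathcal L_{\mathcal D}(w)\le C(\mathcal L_S^\gamma(w)+e^{-j_0}+s)$. Substituting that estimate under the square root proves the theorem. ∎

## A Auxiliary Results

*Proof of Lemma 5.* Each term in the expansion of $((P-P_S)f)^t$ involves at most $t$ points, so its expectation is the same as for an i.i.d. sample. Integrating Bernstein's inequality bounds the $L_t$ norm by $C(\sqrt{tPf^2/n}+t/n)$. ∎

*Proof of Lemma 6.* The density of $g+v$ relative to $g$ is $e^{\langle v,g\rangle-\|v\|^2/2}$. Its $L_{q/(q-1)}$ norm is $e^{\|v\|^2/(2q-2)}\le e^{\|v\|^2/q}$. Apply Hölder's inequality. ∎

*Proof of Lemma 7.* Let $p_J$ be the marginal density of $\Pi$ on $J$, so that $p_\emptyset$ is its total mass. For $|I|\le t$, put
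$$g_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}(p_J-1).$$
Integrating $g_I$ over any coordinate in $I$ gives zero, since the terms cancel in pairs. Möbius inversion gives $\sum_{I\subseteq J}g_I=p_J-1$ for $|J|\le t$. Moreover,
$$\sum_{|I|\le t}|g_I|\le(2m+1)^tm^{-2t}\le1.$$
Thus $1-\sum_{|I|\le t}g_I$ is the density, relative to $Q^m$, of a nonnegative measure $\Pi'$. Its marginal density on every $J$ with $|J|\le t$ is $2-p_J$. Hence $(\Pi+\Pi')/2$ is a probability measure with marginals $Q^J$. ∎

*Proof of Lemma 9.* Let $N=\lceil10\sqrt t\rceil$ and consider the Fejér kernel
$$F_N(u)=\frac1N\left(\frac{\sin(Nu/2)}{\sin(u/2)}\right)^2.$$
It is an even, nonnegative trigonometric polynomial of degree $N-1$ with mean $1$. So $G(u)=\int_0^u(F_N-1)$ is an odd trigonometric polynomial of the same degree. On $[0,\pi]$ it is a difference of two numbers in $[0,\pi]$, so $|G|\le\pi$ everywhere.

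On $[0,1/N]$ we have $F_N\ge4N/\pi^2>0.4N$. For $0\le u\le1/5$ it follows that
$$G(u)\ge0.4\min\{1,Nu\}-u\ge0.2\min\{1,Nu\}.$$
The function $\psi(u)=G(u/10)/\pi$ has the required properties. ∎
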